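# Calibrating Bayesian Conjugate Gradients by Amortization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian conjugate gradient method (BayesCG) converges quickly, but its covariance does not describe its error. The probabilistic linear solvers known to be exactly calibrated have no comparable guarantee of speed. We resolve this calibration–convergence tradeoff for solvers that can sample from their prior. Our solver computes its search directions and step sizes from simulated right-hand sides, and only then looks at the real one. It is exactly calibrated for every random seed. For every invertible matrix, nondegenerate Gaussian prior and iteration count $m$, its expected squared error is at most $1+\varepsilon$ times that of BayesCG, in the norm that BayesCG minimizes. A solve takes $m$ matrix–vector products, after a one-time computation on $O(1/\varepsilon+\log\log m)$ simulated systems at $m$ products each. No bound depends on the dimension or the spectrum. We also determine the price of simpler designs: the worst-case error ratio is $\Theta(m)$ if only step sizes are reused, and $\Theta(\log m)$ if the search directions of one simulated system are added.

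## 1 Introduction

The conjugate gradient method (CG; Hestenes and Stiefel, 1952) approximates the solution of $Ax=b$ using $m$ products with $A$. BayesCG (Cockayne et al., 2019) attaches a Gaussian distribution to the iterate, so that the error of stopping early can be carried into later computations. It is the usual solver inside computation-aware Gaussian processes (Wenger et al., 2022), where $A$ is a kernel matrix and $b$ is the vector of labels.

That distribution is not calibrated. The search directions depend on $b$, while the covariance is derived as though they did not, and the result is typically far too wide (Cockayne et al., 2019; Hegde et al., 2025). Fanaskov (2021) and Reid et al. (2023) adjust the covariance without reaching exact calibration. The randomized postiterations of Vyas et al. (2025) carry an exact guarantee only when CG is continued until the system is solved.

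Probabilistic iterative methods (Cockayne et al., 2021) take the opposite route. They push the prior through an affine iteration, such as Richardson or Gauss–Seidel, and are calibrated but slow. Hegde et al. (2026) prove that every affine iteration that fixes the solution is calibrated, and they call the resulting dilemma the *calibration–convergence tradeoff*. They propose multigrid and Chebyshev iterations as ways out. The first needs special structure. The second attains only the worst-case rate of CG, which can be arbitrarily slower than CG on the matrix at hand. To our knowledge, no calibrated solver has been shown to compete with BayesCG on every matrix, even up to a factor polynomial in $m$.

Our approach comes from a study of neural processes by Young (2026), which does not consider linear solvers. That work isolates *label contamination*, the dependence of a predictive variance on the labels. It recommends computing the variance from the inputs alone and pooling second moments, and it accounts separately for the *amortization gap* (Cremer et al., 2018) of sharing one map across all datasets. We apply this prescription to CG. Removing the labels from all adaptive choices gives calibration at once. The difficulty is the amortization gap, because CG gains substantially from adapting to $b$.

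The algorithmic ingredients are classical. They are projection onto earlier Krylov spaces (Erhel and Guyomarc'h, 2000), inner products summed over several systems (Jbilou et al., 1999), and reuse of a residual polynomial (Simoncini and Gallopoulos, 1995; Embree et al., 2025). Chen et al. (2025) accelerate CG with Krylov spaces of random vectors, in a method that remains nonlinear in $b$. Pedregosa and Scieur (2020) derive the best fixed polynomial for a given spectral density, and Deift and Trogdon (2021) show that CG is almost deterministic on large Wishart matrices. We need a comparison with CG for an arbitrary fixed matrix, where such concentration can fail.

We contribute: (i) an exactly calibrated solver whose expected error is within $1+\varepsilon$ of BayesCG on every problem; (ii) a proof that step sizes pooled over $r$ simulated systems are within $r/(r-4)$ of the best fixed step sizes; (iii) the worst-case order $\Theta(m)$ of the amortization gap of CG; and (iv) a proof that projecting onto one simulated Krylov space reduces this gap to $\Theta(\log m)$, and that $O(\log\log m)$ such spaces reduce it to a constant.

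## 2 Setup

### 2.1 Bayesian Conjugate Gradients

Consider $Bx^\star=c$ with $B\in\mathbb R^{n\times n}$ invertible and prior $x^\star\sim\mathcal N(x_0,\Sigma_0)$, $\Sigma_0\succ0$. Put $A=B\Sigma_0B^\top$ and $b=c-Bx_0$. Then $b\sim\mathcal N(0,A)$, and the problem becomes

$$Ax=b,\qquad A\succ0,\qquad x\sim\mathcal N(0,A^{-1}).\tag{1}$$

The CG iterate $x^{\rm CG}_m$ minimizes $\|x-u\|_A^2=(x-u)^\top A(x-u)$ over $u$ in the Krylov space $\mathcal K_m(b)=\mathrm{span}\{b,Ab,\dots,A^{m-1}b\}$.

The map $u\mapsto x_0+\Sigma_0B^\top u$ sends $x$ to $x^\star$ and turns $A$-distances into $\Sigma_0^{-1}$-distances. It sends $x_m^{\rm CG}$ to the BayesCG mean (Cockayne et al., 2019). So (1) covers BayesCG for every matrix and prior. For $B\succ0$ and $\Sigma_0=B^{-1}$ we have $A=B$, which is classical CG.

**Assumption 1.** Arithmetic is exact. The solver can multiply vectors by $A$ and draw independent samples from the prior law of $b$. We call these samples *pilots*.

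In the original variables a pilot is $B(x'-x_0)$, with $x'$ drawn from the prior.

### 2.2 Amortized Conjugate Gradients

**Definition 1 (Amortized CG).** Fix integers $m\ge1$, $k\ge0$ and $r\ge5$, and draw pilots $b_1,\dots,b_k,b'_1,\dots,b'_r$ independently of $b$.

1. *Directions.* Let the columns of $S$ be a basis of $\mathcal K_m(b_1)+\dots+\mathcal K_m(b_k)$. Put $\Pi=S(S^\top AS)^{-1}S^\top$, with $\Pi=0$ if $k=0$.
2. *Step sizes.* Run $m$ steps of CG from zero on the block-diagonal system with $r$ copies of $A$ and stacked right-hand sides $(I-A\Pi)b'_j$. Record its scalars $\alpha_t,\beta_t$, setting them to zero after exact termination.
3. *Solve.* Starting from $x^0=\Pi b$ and $s^0=\rho^0=b-Ax^0$, compute for $0\le t<m$
$$x^{t+1}=x^t+\alpha_ts^t,\qquad \rho^{t+1}=\rho^t-\alpha_tAs^t,\qquad s^{t+1}=\rho^{t+1}+\beta_ts^t.$$
4. *Output.* Step 3 is a linear map $x^m=Mb$. Return $\mathcal N(\hat x,\hat\Sigma)$ with
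$$\hat x=Mb,\qquad\hat\Sigma=A^{-1}-(M+M^\top-MAM^\top).\tag{2}$$

Steps 1 and 2 take $(k+r)m$ products with $A$ and are shared by all right-hand sides. Orthogonalizing the directions takes $O(nk^2m^2)$ further operations. Step 3 takes $m$ products and $O(n(k+1)m)$ further operations.

As in BayesCG, $A^{-1}$ is never formed. It is the prior covariance, and it becomes $\Sigma_0$ in the original variables. The downdate in (2) can be applied to a vector with $2m+1$ products.

### 2.3 Calibration and Expected Error

**Definition 2 (Calibration).** A randomized solver with output $\mathcal N(\hat x,\hat\Sigma)$ is *calibrated* if $\hat\Sigma$ does not depend on $b$ and, conditionally on the random seed, $x-\hat x\sim\mathcal N(0,\hat\Sigma)$ when $x$ follows the prior.

This is the strong calibration of Cockayne et al. (2021, Definitions 6 and 9), required for each seed. We compare

$$\mathcal E_{\rm am}=\mathbb E\|x-\hat x\|_A^2\qquad\text{and}\qquad\mathcal E_{\rm CG}=\mathbb E\|x-x_m^{\rm CG}\|_A^2,$$

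where the expectations cover $x$ and the pilots.

Write $A=O\,\mathrm{diag}(\lambda)\,O^\top$ and use the coordinates $u\mapsto O^\top A^{1/2}u$. The $A$-norm becomes the Euclidean norm, and $x$ becomes $g\sim\mathcal N(0,I_n)$. Identify a polynomial $p$ with the vector of values $p_i=p(\lambda_i)$.

Polynomials of degree at most $m$ that vanish at $0$ form a subspace $U\subset\mathbb R^n$ of dimension at most $m$. Those with $p(0)=1$ form an affine space $\mathcal P=v+U$, where we take $v\perp U$. For nonnegative weights $w$, put

$$F(w)=\min_{p\in\mathcal P}\sum_iw_ip_i^2.\tag{3}$$

The function $F$ is nondecreasing, concave and positively homogeneous. The space $\mathcal K_m(b)$ becomes $\mathrm{diag}(g)U$. Writing $g^2=(g_i^2)_i$, we therefore have

$$\mathcal E_{\rm CG}=\mathbb E\,F(g^2).\tag{4}$$

## 3 Decomposition of the Solver Error

### 3.1 Label Independence

Let $g^{(j)}$ be the coordinate vector of $A^{-1}b_j$. Let $Q=Q^{(k)}$ be the orthogonal projector onto the orthogonal complement of $\sum_{j\le k}\mathrm{diag}(g^{(j)})U$. Let $\hat p\in\mathcal P$ be the residual polynomial of step 2.

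**Proposition 1 (Exact Calibration).** *Amortized CG is calibrated, and*

$$\mathcal E_{\rm am}=\mathbb E\sum_iQ_{ii}\,\hat p_i^2.\tag{5}$$

*Moreover, $\hat p$ attains the minimum in (3) for $w_i=\sum_{j\le r}\zeta_{ji}^2$, where $\zeta_1,\dots,\zeta_r$ are independent $\mathcal N(0,Q)$ vectors conditionally on $b_1,\dots,b_k$.*

*Proof.* The matrix $M$ is determined by the pilots, and $x-\hat x=(I-MA)x$. Given the pilots, this vector is centered Gaussian with covariance $(I-MA)A^{-1}(I-MA)^\top=\hat\Sigma$.

Steps 2 and 3 use the same recurrence, so $x-\hat x=\hat p(A)(I-\Pi A)x$. The matrix $\Pi A$ is the $A$-orthogonal projector onto the range of $S$. In coordinates the error is thus $\mathrm{diag}(\hat p)Qg$, which gives (5).

Finally, CG on the stacked system minimizes $\sum_j\|p(A)(I-\Pi A)A^{-1}b_j'\|_A^2$ over $p\in\mathcal P$. Take $\zeta_j$ to be the coordinate vector of $(I-\Pi A)A^{-1}b'_j$. ∎

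The calibration statement is an instance of the theorem of Hegde et al. (2026) on affine iterations. The rest of the paper compares (5) with (4).

### 3.2 Pooling Error

Step 2 replaces the variances $Q_{ii}$ by pooled second moments. These are correlated, and there are only $r$ samples for each of $n$ weights. A constant $r$ is nevertheless enough.

**Theorem 1 (Pooling Bound).** *Let $\zeta_1,\dots,\zeta_r$ be independent $\mathcal N(0,C)$ vectors, with $r\ge5$ and $C\succeq0$ arbitrary. If $\hat p$ attains the minimum in (3) for $w_i=\sum_j\zeta_{ji}^2$, then*

$$\mathbb E\sum_iC_{ii}\,\hat p_i^2\le\frac r{r-4}\,F(\mathrm{diag}\,C).$$

*Proof sketch.* Gaussian integration by parts writes the expected training objective as $r$ times the left side, minus four times a quadratic form in $\hat p$. The matrix of that form is a triple Hadamard product, which the Schur product theorem bounds by the diagonal part of $C$. The full proof is in Appendix A.2.

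**Remark 1.** Least squares with weights estimated from a few replicates was studied asymptotically, for independent weights, by Fuller and Rao (1978). We need dependent weights because $Q$ is not diagonal.

### 3.3 Amortization Gap

The best polynomial chosen without seeing $b$ has expected error $F(\mathbf 1)$. By concavity, $F(\mathbf 1)\ge\mathbb EF(g^2)$. The ratio of the two is the amortization gap of CG.

**Proposition 2 (Gap Without Projection).** *For $\zeta\sim\mathcal N(0,C)$ with $C\succeq0$ arbitrary,*

$$F(\mathrm{diag}\,C)\le61(m+1)\,\mathbb EF(\zeta^2).$$

The proof is in Appendix A.3, and Section 4.1 shows that the order $m$ is attained. The gap arises because some coordinates $g_i$ are small by chance, and CG lets its polynomial be large at those eigenvalues.

The next result bounds this advantage by deterministic discounts $d_i\le1$. It also shows that a coordinate receives a strong discount only if some element of $U$ is concentrated on it.

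Let $a_i^\top$ be the rows of a matrix whose columns are an orthonormal basis of $U$. For $\delta\in(0,1]$ define

$$G=\delta I+\sum_iw_ia_ia_i^\top,\qquad H_{il}=a_i^\top G^{-1}a_l.\tag{6}$$

**Definition 3 (Effective Weights).** With $w=g^2$ in (6), put $\tau_i=\mathbb EH_{ii}$ and $d_i=1/(1+4\tau_i)$.

**Theorem 2 (Effective Weight Bound).**

*(a) $F(d)\le(1+488\,m^{3/2}\delta^{1/4})\,\mathcal E_{\rm CG}$.*

*(b) For each $i$ there is a deterministic $u\in U$ with $u_i=\tau_i$ and $\sum_ld_lu_l^2\le\tau_i$.*

*Proof sketch.* A function $f$ with $\partial f/\partial w_i=-H_{ii}f$ satisfies $d_i(\mathbb Ef)^2\le\mathbb E[w_if^2]$. For (a), apply this to the coordinates of the ridge-regularized CG polynomial, whose expectation lies in $\mathcal P$. For (b), apply it to a column of $H$. The full proof is in Appendix A.4.

**Remark 2.** Replacing random weights by smaller deterministic ones is in the spirit of effective-medium theory (Kirkpatrick, 1973). Discounting only the rows of high leverage also appears in Cohen et al. (2015). We use no result from either source.

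### 3.4 Projection Error

By (5), projection gives the amortized solver its own discounts $Q_{ii}$. We compare them with those of CG through

$$R_k=\max_i\;\mathbb E\,Q^{(k)}_{ii}/d_i,$$

which is nonincreasing in $k$.

**Theorem 3 (Projection Bound).**

*(a) $R_1\le37+7\ln(1/\delta)$.*

*(b) For every $k\ge0$ and $\eta\in(0,1]$, $\;R_{k+1}\le\max\{1+\eta,\ (1-\eta/12)R_k\}$.*

*Proof sketch.* With one pilot, the ratio is controlled by $\mathbb Es^{1/2}\,\mathbb Es^{-1/2}$ for a leave-one-out leverage $s$. The variables $1/g_l^2$ are stable of index $1/2$, which bounds both tails of $s$ relative to its median and gives (a). For (b), a new pilot multiplied by the vector of Theorem 2(b) removes a fraction $(1-d_i)/6$ of the bound on coordinate $i$. The full proof is in Appendix A.5.

## 4 Combined Upper Bound

**Theorem 4 (Calibration at the Accuracy of BayesCG).** *Under Assumption 1, for every $A\succ0$ and $m\ge1$, amortized CG is calibrated. If $\varepsilon\in(0,1]$ and*

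$$r\ge4+\frac4\varepsilon,\qquad k\ge68+\frac9\varepsilon+12\ln\ln\frac{em}\varepsilon,$$

*then*

$$\mathbb E\|x-\hat x\|_A^2\le(1+\varepsilon)^3\;\mathbb E\|x-x_m^{\rm CG}\|_A^2.\tag{7}$$

*For any $k\ge1$ and $r\ge5$, the same inequality holds with the factor $424\,\frac r{r-4}\ln(em)$.*

*Proof.* Apply Theorem 1 conditionally on $b_1,\dots,b_k$, with $C=Q$. Proposition 1 and the properties of $F$ give

$$\mathcal E_{\rm am}\le\frac r{r-4}\,\mathbb EF(\mathrm{diag}\,Q)\le\frac r{r-4}\,F(\mathbb E\,\mathrm{diag}\,Q)\le\frac r{r-4}\,R_k\,F(d).$$

Theorem 2(a) then yields

$$\mathcal E_{\rm am}\le\underbrace{\frac r{r-4}}_{\text{pooling}}\cdot\underbrace{R_k}_{\text{projection}}\cdot\underbrace{(1+488\,m^{3/2}\delta^{1/4})}_{\text{regularization}}\cdot\,\mathcal E_{\rm CG}.\tag{8}$$

The parameter $\delta$ appears only in the analysis. Choose $\delta=(\varepsilon/(500m^{3/2}))^4$, so that the third factor is at most $1+\varepsilon$. Then $\ln(1/\delta)\le25+6\ln(m/\varepsilon)$, and Theorem 3(a) gives

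$$R_1\le L:=212\ln(em/\varepsilon).$$

Taking $\varepsilon=1$ proves the last claim.

By Theorem 3(b) with $\eta=1$, a further $\lceil12\ln L\rceil$ pilots bring $R_k$ down to at most $2$. With $\eta=\varepsilon$, another $\lceil9/\varepsilon\rceil$ pilots bring it to at most $1+\varepsilon$, since $2e^{-3/4}<1$. As $12\ln212<65$, the stated $k$ is enough. The condition on $r$ makes the first factor at most $1+\varepsilon$. ∎

**Remark 3.** The same pilots serve every stopping index $t\le m$. If step 3 stops after $t$ steps, (7) holds against $x_t^{\rm CG}$, because the longer Krylov spaces only decrease $Q_{ii}$.

**Remark 4.** The benchmark $\mathcal E_{\rm CG}$ is not inflated by rare right-hand sides. It is at most six times the median of $\|x-x_m^{\rm CG}\|_A^2$ (Appendix A.1).

**Corollary 1 (Gaussian Process Regression).** *Let $f\sim\mathcal{GP}(0,\kappa)$ be observed at points $X$ with Gaussian noise of variance $\sigma^2>0$, giving labels $b$. Put $A=\kappa(X,X)+\sigma^2I$, $\kappa_z=\kappa(X,z)$ and $\hat\mu(z)=\kappa_z^\top Mb$. Conditionally on the pilots, $f-\hat\mu$ is a centered Gaussian process with covariance*

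$$\kappa(z,z')-\kappa_z^\top(M+M^\top-MAM^\top)\kappa_{z'}.$$

*With $k$ and $r$ as in (7), the expected squared RKHS distance from $\hat\mu$ to the exact posterior mean is at most $(1+\varepsilon)^3\mathcal E_{\rm CG}$.*

*Proof.* The process $f-\hat\mu$ is linear in the jointly Gaussian pair $(f,b)$, with $\mathrm{Cov}(b,f(z))=\kappa_z$ and $\mathrm{Cov}(b)=A$. Expanding gives the covariance, as in Hegde et al. (2025). The squared RKHS distance is $(x-\hat x)^\top\kappa(X,X)(x-\hat x)\le\|x-\hat x\|_A^2$. ∎

One may also compare with classical CG under a prior unrelated to $A$.

**Corollary 2 (Classical CG Under Any Gaussian Prior).** *Let $A\succ0$ and $x\sim\mathcal N(0,\Sigma)$, with $\Sigma\succeq0$ arbitrary. Run Definition 1 with $k=0$ and pilots distributed as $Ax$, and report the covariance $\hat p(A)\Sigma\,\hat p(A)$. This solver is calibrated, and $\mathcal E_{\rm am}\le61(m+1)\frac r{r-4}\,\mathcal E_{\rm CG}$.*

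*Proof.* The error is $\hat p(A)x$, with $\hat p$ independent of $x$. Apply Theorem 1 and Proposition 2 with $C=O^\top A^{1/2}\Sigma A^{1/2}O$. ∎

### 4.1 Worst-case illustration

Neither stage of Definition 1 can be dropped, and the bounds for $k=0$ and $k=1$ have the right order.

**Proposition 3 (Lower Bounds).**

*(a) A calibrated solver for (1) with $\hat\Sigma=A^{-1}-D$ and $\mathrm{rank}\,D\le j$ has expected squared error at least $n-j$.*

*(b) Let $A$ have the eigenvalues $1-\cos\frac{i\pi}{m+1}$, $i=1,\dots,m+1$. Then $\mathcal E_{\rm CG}=(2m+1)^{-2}$ and $F(\mathbf 1)=(4m+1)^{-1}$.*

*(c) Give each of those eigenvalues multiplicity two, and let $m\ge2$. Then $k=1$ yields $\mathcal E_{\rm am}\ge c_0\ln(m)\,\mathcal E_{\rm CG}$ for every $r$, with an absolute constant $c_0>0$.*

The proof is in Appendix A.6.

**Directions alone.** Part (a) applies to Bayesian conditioning on $j$ directions chosen without the labels. It holds even for $A=I$, where CG is exact after one step. A calibrated solver that competes with CG must therefore give up the low-rank downdate of BayesCG.

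**Step sizes alone.** By (b), every degree-$m$ polynomial chosen without the labels can lose a factor greater than $m$, even if the spectrum is known. Table 1 collects the rates.

*Table 1: Worst-case ratio $\mathcal E_{\rm am}/\mathcal E_{\rm CG}$ over all positive definite matrices. Every row is exactly calibrated.*

| Direction pilots $k$ | Step-size pilots $r$ | Ratio |
|---|---|---|
| $0$ | $5$ | $\Theta(m)$ |
| $1$ | $5$ | $\Theta(\log m)$ |
| $O(\log\log m)$ | $5$ | $O(1)$ |
| $O(1/\varepsilon+\log\log m)$ | $O(1/\varepsilon)$ | at most $1+\varepsilon$ |

## 5 Discussion

Exact calibration is compatible with the accuracy of BayesCG on every problem. CG adapts both to the spectrum of $A$ and to the particular right-hand side. Five pilots recover the first kind of adaptation up to a constant factor. The second kind breaks calibration and can be worth a factor of order $m$. It helps substantially only on coordinates that polynomials can nearly isolate, and independent Krylov spaces capture those coordinates as well.

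For a single system, the number of matrix–vector products is at most $k+r+1$ times that of BayesCG. For many systems with the same matrix and prior, this overhead is paid once. We have not optimized the constants. We do not know whether the $\log\log m$ term is necessary, since Proposition 3 excludes only $k\le1$.

The accuracy guarantee needs samples from the prior. They are cheap for priors such as $\Sigma_0=I$, and whenever a square root of $\Sigma_0$ can be applied quickly. In Gaussian process regression they are prior draws of the label vector, which can be costly for an unstructured kernel matrix. Approximate draws leave calibration exact, because that part of Proposition 1 uses only independence of the pilots from $b$. Their effect on (7) is not covered here.

Both calibration and accuracy are statements under the prior. For a special right-hand side, such as an eigenvector, CG can be much faster than the amortized solver. The analysis also assumes exact arithmetic. Replaying CG coefficients on a new vector may amplify rounding errors at outlying eigenvalues, and a finite-precision version of Theorem 4 remains open.

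## Appendix A: Proofs

### A.1 Preliminaries

We have $\sum_ia_ia_i^\top=I$. Each $a_i$ is nonzero, because $U$ contains the positive vector $(\lambda_i)_i$. Elements of $\mathcal P$ have the form $p_i=v_i+a_i^\top\theta$. Define

$$F_\delta(w)=\min_\theta\Big\{\sum_iw_i(v_i+a_i^\top\theta)^2+\delta\|\theta\|^2\Big\},$$

and let $p^\delta(w)\in\mathcal P$ correspond to the minimizer. Differentiating the normal equations $\sum_lw_lp_l^\delta a_l+\delta\theta=0$, and differentiating (6), gives

$$\frac{\partial p_i^\delta}{\partial w_l}=-H_{il}\,p^\delta_l,\qquad\frac{\partial H_{ij}}{\partial w_l}=-H_{il}H_{lj}.\tag{9}$$

Since $\|G^{-1}\|\le1/\delta$, all these functions grow at most polynomially in $w$. This justifies each Gaussian integration by parts below.

For $\xi\sim\mathcal N(0,1)$ and $s>0$, bounding the density by $(2\pi)^{-1/2}$ gives

$$\mathbb E\,\frac1{1+s\xi^2}\le\sqrt{\frac\pi{2s}}.\tag{10}$$

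The variable $1/\xi^2$ has the Lévy distribution, with $\mathbb Ee^{-t/\xi^2}=e^{-\sqrt{2t}}$. Hence, for independent copies $\xi_j$ and real numbers $\ell_j$,

$$\sum_j\ell_j^2/\xi_j^2\ \overset{d}{=}\ \Big(\sum_j|\ell_j|\Big)^2\Big/\xi^2.\tag{11}$$

**Lemma 1.** *Let $w_1,\dots,w_n$ be $\chi_1^2$ variables with arbitrary dependence, and let $V\subset\mathbb R^n$ be a subspace. Put $\sigma_V=\min\{\sum_iw_iy_i^2:y\in V,\ \|y\|=1\}$. Then $\mathbb P(\sigma_V<t)\le3\dim(V)\sqrt t$ for all $t>0$.*

*Proof.* Let $P$ be the orthogonal projector onto $V$, and put $Z=\sum_iP_{ii}\mathbf 1\{w_i<2t\}$. Every unit vector $y\in V$ has $y_i^2\le P_{ii}$, so $\sigma_V\ge2t(1-Z)$. Also $\mathbb EZ\le2\dim(V)\sqrt{t/\pi}$. Apply Markov's inequality to the event $Z>1/2$. ∎

**Lemma 2.** *Let $\varphi$ be an infimum of affine functions with nonnegative coefficients and nonnegative constant terms. Suppose that $s=\varphi(1/g_1^2,\dots,1/g_n^2)$ is almost surely positive, and let $\mu$ be a median of $s$. For every integer $N\ge1$,*

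$$\mathbb P(s<\mu/N^2)\le2^{-N},\qquad\mathbb P(s>N^2\mu)\le1/N.$$

*Proof.* By (11), the vector $(1/g_i^2)_i$ can be realized as $N^{-2}\sum_{j\le N}z^{(j)}$, where the $z^{(j)}$ are independent copies of it. The form of $\varphi$ gives $s\ge N^{-2}\max_js^{(j)}$, with $s^{(j)}=\varphi(z^{(j)})$.

The event $s<\mu/N^2$ forces every $s^{(j)}<\mu$, which proves the first bound. The event $s\le\mu$ forces every $s^{(j)}\le N^2\mu$. Thus $(1-\mathbb P(s>N^2\mu))^N\ge1/2$, which gives $\mathbb P(s>N^2\mu)\le(\ln2)/N$. ∎

To verify Remark 4, suppose $v\ne0$, since otherwise $F\equiv0$. Least-squares duality gives

$$1/F(w)=\min\Big\{\sum_iy_i^2/w_i:\ y\perp U,\ y^\top v=1\Big\}.$$

Lemma 2 therefore applies to $s=1/F(g^2)$, and $\mathbb E[\mu/s]\le\sum_{N\ge0}(2N+1)2^{-N}=6$.

### A.2 Proof of Theorem 1 (Pooling Bound)

Indices with $C_{ii}=0$ contribute to neither objective. We restrict all sums and matrices to the other indices, for which $w_i>0$ almost surely.

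Write $p=p^\delta(w)$. By (9), $\partial p_i/\partial\zeta_{jl}=-2\zeta_{jl}H_{il}p_l$. Apply the identity $\mathbb E[\zeta_{ji}f]=\sum_lC_{il}\,\mathbb E[\partial f/\partial\zeta_{jl}]$ to $f=\zeta_{ji}p_i^2$:

$$\mathbb E[\zeta_{ji}^2p_i^2]=C_{ii}\,\mathbb Ep_i^2-4\sum_lC_{il}\,\mathbb E[\zeta_{ji}\zeta_{jl}H_{il}\,p_ip_l].$$

Sum over $i$ and $j$. With $\Omega=\sum_j\zeta_j\zeta_j^\top$ and $\circ$ the entrywise product,

$$\mathbb E\sum_iw_ip_i^2=r\,\mathbb E\sum_iC_{ii}p_i^2-4\,\mathbb E\big[p^\top(C\circ\Omega\circ H)p\big].\tag{12}$$

Let $W=\mathrm{diag}(w)$. The matrix $W^{1/2}HW^{1/2}$ has the form $T(\delta I+T^\top T)^{-1}T^\top$, so it is at most $I$ and $H\preceq W^{-1}$. By the Schur product theorem, entrywise multiplication by the positive semidefinite matrix $C\circ\Omega$ preserves this order. Since $\Omega_{ii}=w_i$,

$$C\circ\Omega\circ H\preceq C\circ\Omega\circ W^{-1}=C\circ I.$$

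Let $\theta^*$ correspond to a minimizer in $F(\mathrm{diag}\,C)$. From (12) and the optimality of $p$,

$$(r-4)\,\mathbb E\sum_iC_{ii}p_i^2\le\mathbb E\sum_iw_ip_i^2\le\mathbb EF_\delta(w)\le r\,F(\mathrm{diag}\,C)+\delta\|\theta^*\|^2.$$

As $\delta\downarrow0$, the ridge solution converges to a minimizer in (3). All such minimizers agree on the coordinates with $w_i>0$, so $p_i\to\hat p_i$ there. Fatou's lemma completes the proof. ∎

### A.3 Proof of Proposition 2 (Gap Without Projection)

Delete the coordinates with $C_{ii}=0$, and multiply each remaining coordinate of $\mathcal P$ by $C_{ii}^{1/2}$. The result is again an affine space of dimension at most $m$, which in this proof we write as $v+U$ with $v\perp U$. The claim becomes $\|v\|^2\le61(m+1)\,\mathbb EF(w)$ for possibly dependent $\chi_1^2$ weights. We may assume $v\neq0$.

Take $V=U+\mathrm{span}(v)$ and $t=1/(36(m+1)^2)$. By Lemma 1, the event $E=\{\sigma_V\ge t\}$ has probability at least $1/2$. Put $Y=\sum_iv_i^2/(w_i+t)$. On $E$, every $p\in v+U$ satisfies

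$$2\sum_iw_ip_i^2\ge\sum_i(w_i+t)p_i^2\ge\frac{(p^\top v)^2}Y=\frac{\|v\|^4}Y.$$

By (10), $\mathbb EY\le\|v\|^2\sqrt{\pi/(2t)}\le7.6(m+1)\|v\|^2$. Cauchy–Schwarz gives $\mathbb E[\mathbf 1_E/Y]\ge\mathbb P(E)^2/\mathbb EY$. Therefore $\mathbb EF(w)\ge\|v\|^2/(60.8(m+1))$. ∎

### A.4 Proof of Theorem 2 (Effective Weight Bound)

Throughout, $w=g^2$.

**A scalar inequality.** Let $f(w)$ have polynomial growth and satisfy $\partial f/\partial w_i=-H_{ii}f$. Integration by parts in $g_i$ gives $\mathbb E[w_if]=\mathbb Ef-2\,\mathbb E[w_iH_{ii}f]$, that is,

$$\mathbb Ef=\mathbb E[w_if(1+2H_{ii})].\tag{13}$$

By (9), this applies to $f=H_{ii}$. Hence

$$\mathbb E[w_i(1+2H_{ii})^2]\le1+4\,\mathbb E[w_iH_{ii}(1+2H_{ii})]=1+4\tau_i.$$

Applying Cauchy–Schwarz to (13) now gives

$$d_i\,(\mathbb Ef)^2\le\mathbb E[w_if^2].\tag{14}$$

**Part (b).** Put $u_l=\mathbb EH_{li}=a_l^\top(\mathbb EG^{-1})a_i$. Then $u\in U$ and $u_i=\tau_i$. By (9), inequality (14) applies to $f=H_{li}$ with index $l$. Summing over $l$,

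$$\sum_ld_lu_l^2\le\mathbb E\sum_lw_lH_{li}^2=\mathbb E\,a_i^\top G^{-1}(G-\delta I)G^{-1}a_i\le\tau_i.$$

**Part (a): the averaged polynomial.** The vector $\bar p=\mathbb Ep^\delta$ lies in $\mathcal P$. By (9), inequality (14) applies to $f=p_i^\delta$. Thus

$$F(d)\le\sum_id_i\bar p_i^2\le\mathbb E\sum_iw_i(p_i^\delta)^2\le\mathbb EF_\delta(w).\tag{15}$$

**Part (a): removing the ridge.** Put $G_0=G-\delta I$, whose smallest eigenvalue is $\sigma_U>0$. Put $h=\sum_iw_iv_ia_i$ and $Z=\sum_iw_iv_i^2$. Then

$$F(w)=Z-h^\top G_0^{-1}h,\qquad F_\delta(w)=Z-h^\top G^{-1}h.$$

Consequently,

$$F_\delta(w)-F(w)\le\frac\delta{\sigma_U+\delta}\,h^\top G_0^{-1}h\le\frac\delta{\sigma_U+\delta}\,Z.$$

Lemma 1 gives

$$\mathbb E\Big(\frac\delta{\sigma_U+\delta}\Big)^2\le\mathbb E\frac\delta{\sigma_U+\delta}\le\int_0^\infty\frac{3m\sqrt t\,\delta}{(t+\delta)^2}\,dt=\frac{3\pi}2m\sqrt\delta.$$

Also $\mathbb EZ^2\le3\|v\|^4$. By Cauchy–Schwarz,

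$$\mathbb EF_\delta(w)\le\mathcal E_{\rm CG}+4m^{1/2}\delta^{1/4}\|v\|^2.$$

Proposition 2 with $C=I$ gives $\|v\|^2=F(\mathbf 1)\le122\,m\,\mathcal E_{\rm CG}$. Together with (15), this proves (a). ∎

### A.5 Proof of Theorem 3 (Projection Bound)

Write $q_i^{(k)}=\mathbb EQ_{ii}^{(k)}$.

**Part (a): leaving one coordinate out.** Let $g$ be the coordinate vector of the single pilot, and let $w=g^2$. Fix $i$, and put $G_{-i}=G-w_ia_ia_i^\top$ and $s=a_i^\top G_{-i}^{-1}a_i$. The variable $s$ is independent of $w_i$. The Sherman–Morrison formula gives $H_{ii}=s/(1+w_is)$.

With $G_0=G-\delta I$ as before,

$$Q_{ii}^{(1)}=1-w_ia_i^\top G_0^{-1}a_i\le1-w_iH_{ii}=\frac1{1+w_is}.$$

By (10), $q_i^{(1)}\le\sqrt{\pi/2}\;\mathbb Es^{-1/2}$ and $\tau_i\le\sqrt{\pi/2}\;\mathbb Es^{1/2}$. Since also $q_i^{(1)}\le1$,

$$q_i^{(1)}/d_i=q_i^{(1)}(1+4\tau_i)\le1+2\pi\,\mathbb Es^{1/2}\,\mathbb Es^{-1/2}.\tag{16}$$

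**Part (a): the two tails.** The dual form of ridge regression gives

$$s=\min_y\Big\{\sum_{l\ne i}\frac{y_l^2}{w_l}+\frac1\delta\Big\|a_i-\sum_{l\ne i}y_la_l\Big\|^2\Big\},$$

so Lemma 2 applies to $s$. Let $\mu$ be a median.

We have $s\ge\|a_i\|^4/(a_i^\top G_{-i}a_i)$ and $\mathbb E\,a_i^\top G_{-i}a_i\le2\|a_i\|^2$. Markov's inequality gives $\mathbb P(s\le\|a_i\|^2/5)\le2/5$, so $\mu>\|a_i\|^2/5$. As $s\le\|a_i\|^2/\delta$, it follows that $s/\mu\le5/\delta$. Summing the tail bounds of Lemma 2,

$$\mathbb E\sqrt{\mu/s}\le\sum_{N\ge0}2^{-N}=2,\qquad\mathbb E\sqrt{s/\mu}\le1+\sum_{1\le N\le\sqrt{5/\delta}}\frac1N\le2+\frac12\ln\frac5\delta.$$

The right side of (16) is therefore at most $1+2\pi(4+\ln(5/\delta))\le37+7\ln(1/\delta)$.

**Part (b): sign symmetry.** Changing the sign of one coordinate in all of $g^{(1)},\dots,g^{(k)}$ preserves their joint law. It conjugates $Q^{(k)}$ by the corresponding sign matrix. Hence $\mathbb EQ^{(k)}$ is diagonal, and every random vector $y$ independent of these pilots satisfies

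$$\mathbb E\|Q^{(k)}y\|^2=\sum_lq_l^{(k)}\,\mathbb Ey_l^2\le R_k\sum_ld_l\,\mathbb Ey_l^2.\tag{17}$$

**Part (b): one more pilot.** Fix $i$, take $u$ from Theorem 2(b), and write $g=g^{(k+1)}$. With $e_i$ the $i$th coordinate vector, put

$$y=e_i-\tfrac23\,d_i\,g_i\,\mathrm{diag}(g)\,u.$$

Since $e_i-y\in\mathrm{diag}(g)U$,

$$Q_{ii}^{(k+1)}=\|Q^{(k+1)}y\|^2\le\|Q^{(k)}y\|^2.$$

Let $\gamma=d_i\tau_i=(1-d_i)/4\le1/4$. Then $\mathbb Ey_i^2=1-\frac43\gamma+\frac43\gamma^2$, and $\mathbb Ey_l^2=\frac49d_i^2u_l^2$ for $l\ne i$. Using $\sum_{l\ne i}d_lu_l^2\le\tau_i-d_i\tau_i^2$,

$$\sum_ld_l\,\mathbb Ey_l^2\le d_i\Big(1-\tfrac43\gamma+\tfrac43\gamma^2+\tfrac49(\gamma-\gamma^2)\Big)=d_i\Big(1-\tfrac89\gamma(1-\gamma)\Big)\le d_i\Big(1-\frac{1-d_i}6\Big).$$

Combining this with (17) and $q_i^{(k+1)}\le1$ gives

$$\frac{q_i^{(k+1)}}{d_i}\le\min\Big\{\frac1{d_i},\ \Big(1-\frac{1-d_i}6\Big)R_k\Big\}.$$

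If $d_i\ge1/(1+\eta)$, the first term is at most $1+\eta$. Otherwise $1-d_i>\eta/2$, and the second term is at most $(1-\eta/12)R_k$. ∎

### A.6 Proof of Proposition 3 (Lower Bounds)

**Part (a).** Given the seed, calibration makes the expected squared error equal to the trace of $A^{1/2}\hat\Sigma A^{1/2}=I-A^{1/2}DA^{1/2}$. This matrix is positive semidefinite and has at least $n-j$ eigenvalues equal to one.

**Part (b).** Let $n=m+1$. For $p$ of degree at most $m$, the function $p(1-\cos\phi)$ is a trigonometric polynomial of degree less than $n$. Therefore

$$\sum_{i=0}^{2n-1}(-1)^i\,p\big(1-\cos(i\pi/n)\big)=0.$$

Pairing $i$ with $2n-i$ gives $p(0)=\sum_{i=1}^n\ell_ip_i$, where $|\ell_i|=2$ for $i\le m$ and $|\ell_n|=1$.

The eigenvalues are distinct and nonzero, so $\mathcal P$ has dimension $m$. It is thus the hyperplane $\sum_i\ell_ip_i=1$, and

$$F(w)=\Big(\sum_i\ell_i^2/w_i\Big)^{-1}.\tag{18}$$

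This gives $F(\mathbf 1)=1/(4m+1)$. By (11), $F(g^2)$ has the law of $\xi^2/(2m+1)^2$.

**Part (c).** A single Krylov space lies in the span of the projections of its starting vector onto the eigenspaces. Each two-dimensional eigenspace therefore contains a unit vector fixed by $Q^{(1)}$, so its two diagonal entries of $Q^{(1)}$ sum to at least one. By (5) and part (b), $\mathcal E_{\rm am}\ge1/(4m+1)$.

The squared CG error is given by (18) with independent $\chi_2^2$ weights. It is at most $1/T$, where $T=\sum_{i\le m}1/w_i$. Put $Y_i=\min\{1/w_i,m\}$. The density $\frac12e^{-w/2}$ gives $\mathbb EY_i\ge0.3\ln m$ and $\mathbb EY_i^2\le m$. By Chebyshev's inequality,

$$\mathbb P(T<0.15\,m\ln m)=O(\ln^{-2}m).$$

We always have $1/T\le m^{-2}\sum_{i\le m}w_i$, and the right side has $L^2$ norm $O(1/m)$. Applying Cauchy–Schwarz on the exceptional event gives $\mathcal E_{\rm CG}\le\mathbb E[1/T]=O(1/(m\ln m))$. ∎
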